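# Flat Epistemic Uncertainty Stays Flat up to a Sharp Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A decrease in epistemic uncertainty shows that training data can reduce it. Young (2026) asks whether a black box can give evidence for the opposite conclusion. We determine how much it can give, for a binary target and a prior that contains at most $M$ different laws for a training observation. Put $\gamma_2=1$ and $\gamma_M=2M-4$ for $M\ge3$. Suppose that $n\ge M-1$ samples lower the mutual-information term by at most $\delta$. Then, for small $\delta$, the earliest possible drop of constant size comes after $\Theta(Mn\,\delta^{-1/\gamma_M})$ samples. No separation, minimum weight or regularity is assumed. The extremal problem consists of $M-1$ moment-matched coins and one decoy that masks them. It follows that $m$ tasks of length $n$, with a predictor of excess log loss $1/m$, certify irreducibility up to a budget of order $Mn\,m^{1/\gamma_M}$, and that no procedure certifies more. The exponent of the horizon is the same for adaptive acquisition.

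## 1 Introduction

Epistemic uncertainty is usually introduced as the uncertainty that more data removes (Kendall and Gal, 2017). Young (2026) shows that its standard measure can stay constant under any amount of training data, and gives a test that refutes such irreducibility when the measure decreases. That test needs the prior, and it concludes nothing from a flat curve, because a slow decay also looks flat. Whether some weaker black-box evidence is attainable is left open.

Anyone deciding whether to collect data has a finite budget, so the useful question is quantitative. If $n$ samples bought at most $\delta$, how soon can further samples buy a constant?

Consider a fair latent bit that is also the prediction target. Training labels are flips of a coin whose bias is $0$ or $100/N$, according to the bit. Then $N$ flips reveal the target, while $n\ll N$ flips show a head with probability of order $n/N$. A plateau of depth $\delta$ thus ends near $N=n/\delta$. Now let the coin occasionally be replaced by a decoy of bias $1/(2n)$, unrelated to the target. A head in a short context is attributed to the decoy and barely moves the prediction. The gain from $n$ flips falls to order $(n/N)^2$, yet $N$ flips still tell the three coins apart. The plateau now ends near $n/\sqrt\delta$.

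Two effects combine in general. By matching moments, $M-1$ coins reduce the visible signal to order $(n/N)^{M-2}$. The decoy then turns a large update on a rare event into a small update on a common event, which squares its value in nats. We prove that no prior hides information better.

**Contributions.**

1. **A growth inequality for learning curves** (Section 4). The squared mean movement of the Bayes prediction over $N$ samples is at most $(CN/n)^{\gamma_M}$ times the gain over $n$ samples, with $C$ absolute (Theorem 1). It rests on an unbiased estimator of any bounded $N$-sample statistic from $n$ samples.
2. **The exact order of the horizon** (Section 5). A construction attains the exponent. For small $\delta$, the upper and lower bounds agree up to constants independent of $M$ (Theorem 2). Adaptive acquisition does not change the exponent (Corollary 1).
3. **An optimal black-box certificate** (Section 6). One accurate predictor certifies irreducibility up to the horizon, and a lower bound rules out every test beyond it (Theorem 3).

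The case $\delta=0$ is a known fact about linear independence, and Newton interpolation and moment matching are classical tools. What is new is the uniform quantitative law: its exponent, its dependence on $M$, and its extremal structure.

## 2 Related Work

**Reducibility.** The mutual-information measure is standard (Depeweg et al., 2018). It is the log-loss minimum excess risk, whose decay is bounded by Xu and Raginsky (2022). The closest work is Young (2026), whose model we use. Its overlap corollary gives a two-component curve that stays high for about $1/\eta$ samples at overlap $\eta$. That is one instance of the $M=2$ scaling. It does not say what an observed plateau implies about an unknown prior.

**Mixtures of repeated measurements.** The $(M-1)$-fold products of $M$ distinct laws are linearly independent. This underlies the identifiability theorem of Vandermeulen and Scott (2019) and gives our result at $\delta=0$. Bi, Qiu and Yu (2025) use the same fact to simulate many copies of one of $M$ quantum states from $M-1$ copies by a signed operation. Their cost bounds depend on the states. Wei and Nguyen (2022) prove inverse bounds whose constants depend on the true mixing measure, and Heinrich and Kahn (2018) obtain minimax rates for a fixed regular kernel. Our bounds are uniform over all component laws and weights.

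**Extrapolation.** Predicting a long sample from a short one goes back to Good and Toulmin (1956), and Orlitsky, Suresh and Wu (2016) find the optimal range for counting species. Our interpolation step adapts the power-sum method of Turán (1984) to measures. Used directly, it yields the exponent $2M-2$, and reaching $2M-4$ takes a separate argument. Moment-matched coins appear in the lower bounds of Rabani, Schulman and Swamy (2014) and, in Poisson form, Wu and Yang (2019). Alternating weights on square nodes appear in Špalek (2008).

## 3 Setup

### 3.1 Predictive problems and their types

We follow Definition 1 of Young (2026). A latent $J$ is drawn from a prior. Given $J$, the covariate–label pairs in the context $D_t=(Z_1,\dots,Z_t)$ are i.i.d., and the target $Y_\star\in\{0,1\}$ is independent of them. The observation space is arbitrary. The epistemic term, in nats, is $\mathrm{EU}(t)=I(J;Y_\star\mid D_t)$.

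**Definition 1 (Types).** A problem has *$M$ types* if the law of $Z_1$ given $J$ always belongs to a list $P_1,\dots,P_M$. Repetitions and zero prior weights are allowed.

The latent may take many more than $M$ values, and exact unidentifiability is the case of one type. Throughout, $M\ge2$ and
$$\gamma_M=\max\{1,\,2M-4\}.$$

Let $\pi_t=\mathbb P(Y_\star=1\mid D_t)$. Fix any starting size $n_0\ge0$, and define
$$G(t)=\mathrm{EU}(n_0)-\mathrm{EU}(n_0+t),\qquad \tau(t)=\mathbb E|\pi_{n_0+t}-\pi_{n_0}|,\qquad W(t)=\mathbb E(\pi_{n_0+t}-\pi_{n_0})^2 .$$
The aleatoric term $H(Y_\star\mid J,D_t)$ does not depend on $t$, so $G(t)=I(Y_\star;D_{n_0+t}\mid D_{n_0})$. The binary entropy satisfies $|h(x)-h(y)|\le h(|x-y|)\le2\sqrt{|x-y|}$. With the inequalities of Pinsker and Jensen, this gives
$$2W(t)\le G(t)\le2\sqrt{\tau(t)}.\tag{1}$$

Write $\mathbb E_j$ for expectation under i.i.d. draws from $P_j$, and $\|\psi\|_*=\max_j(\mathbb E_j\psi^2)^{1/2}$. Write $\|\nu\|_1$ for the total variation norm of a signed measure.

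When $n_0=0$, set $a_j=\mathbb E[(Y_\star-\pi_0)\mathbf 1\{\text{type }j\}]$. Then $\sum a_j=0$, $\sum|a_j|\le1$, and $\mathbb E[(\pi_t-\pi_0)f(D_t)]=\sum_ja_j\mathbb E_jf$. By duality and Cauchy–Schwarz,
$$\tau(N)=\Big\|\sum_ja_jP_j^{\otimes N}\Big\|_1,\qquad \Big|\sum_ja_j\mathbb E_j\psi\Big|\le\sqrt{W(n)}\,\|\psi\|_*\tag{2}$$
for every function $\psi$ of $n$ observations.

### 3.2 Constructions

**Definition 2 (Parity coins).** Fix integers $s\ge1$, $\kappa\ge10$ and $N\ge\kappa s^2$. Draw $U\in\{-s,\dots,s\}$ with $\mathbb P(U=i)=4^{-s}\binom{2s}{s+i}$. All training covariates equal $0$, where the label is $\mathrm{Bern}(\theta_U)$ with $\theta_i=\kappa i^2/N$. At the query $x_\star=1$ the label is the parity of $U$.

In the *masked* version, defined for $n\ge s$, the latent includes an independent flag that is raised with probability $1/\kappa$. When it is raised, the training labels are $\mathrm{Bern}(\beta)$ with $\beta=s/(2n)$, and the target is unchanged.

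The plain version has $s+1$ types and the masked version has $s+2$. In both, the target is a fair bit determined by the latent, so $\mathrm{EU}(0)=\log2$.

## 4 A Plateau Cannot End Abruptly

**Theorem 1 (Growth inequality).** In every problem with $M$ types, for all $n_0\ge0$ and $N\ge n\ge M-1$,
$$\tau(N)\le B\sqrt{W(n)},\qquad B:=73M^{3/2}(33N/n)^{\gamma_M/2}.$$

The theorem follows from a statement that involves no prior.

**Lemma 1 (Unbiased extrapolation).** Let $N\ge n\ge M-1$. For any $P_1,\dots,P_M$ and any function $\varphi$ of $N$ observations with $|\varphi|\le1$, there is a function $\psi$ of $n$ observations with $\mathbb E_j\psi=\mathbb E_j\varphi$ for all $j$ and $\|\psi\|_*\le B$.

*Proof of Theorem 1.* For $n_0=0$, apply the lemma to the $\varphi$ attaining the norm in (2), and use the second part of (2). For general $n_0$, condition on $D_{n_0}$. The posterior again defines a problem with $M$ types, and $B$ does not depend on its weights. Average using Jensen's inequality. ∎

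*Proof of Lemma 1.*

*Blocks.* Put $k=M-1$, $\lambda=N/n$ and $T=\lceil2k\lambda\rceil$, so that $2k\le T\le3k\lambda$. Group the observations into blocks of length $\lfloor n/k\rfloor\ge n/(2k)$. Then $n$ observations contain $k$ blocks, and $T$ blocks contain $N$ observations. From here on $P_j$ denotes the law of a block, and $\varphi$ is a function of $T$ blocks. Symmetrizing $\varphi$ preserves its means and its bound, so assume it is symmetric.

*Geometry.* Let $\sigma=\sum_jP_j$, $p_j=dP_j/d\sigma$ and $\|\nu\|_\sigma=\|d\nu/d\sigma\|_{L^2(\sigma)}$. Set
$$d_{ij}=\|P_i-P_j\|_\sigma,\qquad R=\max_{i,j}d_{ij}\le\sqrt2,\qquad A=\{\min_jp_j<1/(2M)\}.$$
Since $\max_jp_j\ge1/M$, at each point of $A$ some $p_j$ differs from $p_1$ by more than $1/(4M)$. Chebyshev's inequality and Cauchy–Schwarz give
$$\sigma(A)\le16M^3R^2,\qquad \|\nu\mathbf 1_A\|_1\le4M^{3/2}R\,\|\nu\|_\sigma.\tag{3}$$

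For $P_i\ne P_l$, let $f=p_l-p_i$ and $g=(f-\mathbb E_if)/d_{il}^2$. We call $g$ the *separator from $i$ to $l$*. It satisfies
$$\mathbb E_ig=0,\qquad\mathbb E_lg=1,\qquad\|g\|_*\le2/d_{il},\qquad|\mathbb E_jg-\mathbb E_{j'}g|\le d_{jj'}/d_{il}.\tag{4}$$
Using $\operatorname{sign}f$ in place of $f$, and dividing by $\|P_l-P_i\|_1$, gives a *bounded separator*. It has the same two means and satisfies $|g|\le2/\|P_l-P_i\|_1$.

*Interpolation.* For finite signed measures write $\langle\nu_1\cdots\nu_T\rangle=\int\varphi\,d(\nu_1\otimes\dots\otimes\nu_T)$. This form is symmetric, multilinear and bounded by $\prod\|\nu_i\|_1$. We may therefore substitute measures into any homogeneous polynomial identity of degree $T$.

Let $S_d$ denote the sum of all monomials of degree $d$ in its arguments. The divided difference of $x^T$ at $x_1,\dots,x_{r+1}$ is
$$S_{T-r}(x_1,\dots,x_{r+1})=\binom Tr\,\mathbb E_w\Big(\sum_iw_ix_i\Big)^{T-r},\tag{5}$$
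where $w$ is uniform on the simplex (the Hermite–Genocchi formula). Define
$$L_r(\nu_1,\dots,\nu_r)=\langle S_{T-r}(P_1,\dots,P_{r+1})\,\nu_1\cdots\nu_r\rangle,$$
so that $|L_r|\le\binom Tr\prod\|\nu_i\|_1$. Newton's interpolation formula is exact at its nodes, so
$$\mathbb E_j\varphi=\langle P_j^T\rangle=\sum_{r=0}^kL_r(P_j-P_1,\dots,P_j-P_r)\qquad(1\le j\le M).$$

Estimate all terms but the last by
$$\psi^\circ(z_1,\dots,z_k)=\sum_{r=0}^{k-1}L_r(\delta_{z_1}-P_1,\dots,\delta_{z_r}-P_r),$$
where $\delta_z$ is a point mass. By independence and multilinearity, each summand is unbiased for the corresponding term. Also
$$|\psi^\circ|\le2^{k-1}\sum_{r<k}\binom Tr\le(33\lambda)^{M-2}.\tag{6}$$
For $k\ge2$ this uses $\sum_{r<k}\binom Tr\le(eT/(k-1))^{k-1}$ and $12e<33$.

The omitted term vanishes for $j\le k$. For $j=M$ it equals
$$\xi=L_k(v_1,\dots,v_k),\qquad v_i=P_M-P_i.$$
If some $v_i=0$, take $\psi=\psi^\circ$. Otherwise take
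$$\psi=\psi^\circ+\xi\prod_{i=1}^kg_i(z_i),$$
where $g_i$ is the separator from $i$ to $M$ for $i\le2$, and the bounded separator for $i\ge3$. Then $\mathbb E_j\psi=\mathbb E_j\varphi$ for every $j$. It remains to bound $\xi$.

*Two estimates.* Let $F$ be a symmetric function of $t$ i.i.d. variables with $|F|\le1$, and let $f_1,\dots,f_q$ be centered and square integrable. The products $f_1(Z_{i_1})\cdots f_q(Z_{i_q})$ with $i_1<\dots<i_q$ are orthogonal, and all have the same inner product with $F$. Bessel's inequality gives
$$\big|\mathbb E[F\,f_1(Z_1)\cdots f_q(Z_q)]\big|\le\binom tq^{-1/2}\prod_i\|f_i\|_2.\tag{7}$$

Next let $w$ be uniform on the simplex with $M$ vertices, and $P_w=\sum w_iP_i$. Each $w_i$ has density at most $k$, so $\mathbb P(w_{\min}\le x)\le M^2x$. We have
$$\mathbb E\,w_{\min}^{-1/2}\le2M,\qquad P_w\ge w_{\min}\,\sigma,\qquad P_w\ge\sigma/(2M)\ \text{ off }A.\tag{8}$$

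*The case $M=2$.* Use (5), then (7) under $P_w$ with $f_1=dv_1/dP_w$, then (8). This gives $|\xi|\le4\sqrt T\,\|v_1\|_\sigma$. Hence $\|\psi\|_*\le1+8\sqrt{3\lambda}\le B$.

*The case $M\ge3$.* We may assume the types were numbered with $P_1$ farthest from $P_M$, so that $\|v_1\|_\sigma\ge R/2$. Put
$$V=\|v_1\|_\sigma\|v_2\|_\sigma\prod_{i\ge3}\|v_i\|_1 .$$

Split $v_2=u'+u''$, where $u''$ is the orthogonal projection of $v_2$, in $\|\cdot\|_\sigma$, onto the measures of mass zero that vanish on $A$. Explicitly, $u''$ is $v_2\mathbf 1_{A^c}$ minus a multiple of $\sigma\mathbf 1_{A^c}$ of mass $v_2(A^c)=-v_2(A)$. By (3),
$$\|u''\|_\sigma\le\|v_2\|_\sigma,\qquad\|u'\|_1\le2\|v_2\mathbf 1_A\|_1\le16M^{3/2}\|v_1\|_\sigma\|v_2\|_\sigma .$$

For $u'$, use the recursion for divided differences:
$$(x_M-x_1)\,S_{T-k}(x_1,\dots,x_M)=S_{T-k+1}(x_2,\dots,x_M)-S_{T-k+1}(x_1,\dots,x_{M-1}).$$
Each term on the right has $\binom T{k-1}$ monomials. Therefore
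$$|L_k(v_1,u',v_3,\dots,v_k)|\le32M^{3/2}\tbinom T{k-1}V.$$

For $u''$, use (5) and integrate out $v_3,\dots,v_k$. This leaves a symmetric function of $t=T-k+2$ blocks, bounded by $\prod_{i\ge3}\|v_i\|_1$, and $\binom t2\ge T^2/8$. Apply (7) under $P_w$ to $dv_1/dP_w$ and $du''/dP_w$, and then (8):
$$|L_k(v_1,u'',v_3,\dots,v_k)|\le\binom Tk\frac{\sqrt8}T\cdot2M\cdot\sqrt{2M}\;V\le4M^{3/2}\tbinom T{k-1}V.$$
The last step uses $\binom Tk/T\le\binom T{k-1}/k$ and $k\ge2$.

Thus $|\xi|\le36M^{3/2}\binom T{k-1}V$, while $\|\prod_ig_i(z_i)\|_*\le2^k/V$. With (6), we obtain $\|\psi\|_*\le(1+72M^{3/2})(33\lambda)^{M-2}\le B$. ∎

## 5 Exact Order of the Horizon

**Theorem 2 (Horizon).** For each $\varepsilon\in(0,\log2)$ there are $c,C>0$, depending only on $\varepsilon$, such that the following hold for all $M\ge2$ and $n\ge M-1$.

(i) Suppose a problem with $M$ types has $G(n)\le\delta$, or only $W(n)\le\delta$, and has $G(N)\ge\varepsilon$ for some $N\ge n$. Then $N\ge c\,n\,\delta^{-1/\gamma_M}$.

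(ii) There is $\delta_0(M,\varepsilon)>0$ such that, for $\delta\le\delta_0$, the conclusion of (i) improves to $N\ge c\,Mn\,\delta^{-1/\gamma_M}$.

(iii) For every $\delta\in(0,1)$ and every integer $N\ge C\,Mn\,\delta^{-1/\gamma_M}$, some problem from Definition 2 with $M$ types has
$$\mathrm{EU}(0)=\log2,\qquad\mathrm{EU}(n)\ge\log2-\delta,\qquad\mathrm{EU}(N)\le\log2-\varepsilon.$$

*Proof.* (i) By (1), $\tau(N)\ge\varepsilon^2/4$. Apply Theorem 1, and note that $M^{3/\gamma_M}\le8$.

(ii) The proof is in Appendix A.

(iii) Choose $\kappa\ge10$ with $h(5/\kappa)\le\log2-\varepsilon$.

*The drop.* If $X\sim\mathrm{Bin}(N,\theta)$ with $\theta>0$, then
$$\mathbb E(\sqrt X-\sqrt{N\theta})^2\le\operatorname{Var}X/(N\theta)\le1.$$
Let $X$ be the number of heads in $N$ flips. When the flag is down, rounding $\sqrt{X/\kappa}$ therefore recovers $|U|$ except with probability $4/\kappa$. In either version the target is predicted with error at most $5/\kappa$. Fano's inequality gives $\mathrm{EU}(N)\le h(5/\kappa)$.

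*The plateau.* Define $\Lambda(F)=\mathbb E[(-1)^UF(\theta_U)]$. Up to sign, this is $4^{-s}$ times the $2s$-th finite difference of $i\mapsto F(\kappa i^2/N)$. It annihilates polynomials of degree below $s$, and
$$|\Lambda(\theta^s)|=4^{-s}(2s)!\,(\kappa/N)^s\le(\kappa s^2/N)^s.$$
Since $\Lambda$ involves only the $s+1$ nodes $\theta_0,\dots,\theta_s$, it equals $\Lambda(\theta^s)$ times the divided difference at those nodes. For a polynomial $F$ with values in a normed space, the Hermite–Genocchi formula gives
$$\|\Lambda(F)\|\le(\kappa s^2/N)^s\max_{0\le\theta\le\kappa s^2/N}\|F^{(s)}(\theta)\|/s!.\tag{9}$$
Take $n_0=0$. Relative entropy is at most the $\chi^2$ divergence, so $G(n)\le\mathbb E(1-2\pi_n)^2$.

For $M=2$, use the plain version with $s=1$ and $F(\theta)=\mathrm{Bern}(\theta)^{\otimes n}$. Since $\|F'\|_1\le2n$,
$$G(n)\le\mathbb E|1-2\pi_n|=\|\Lambda(F)\|_1\le2\kappa n/N.$$
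So $N\ge2\kappa n/\delta$ suffices.

For $M\ge3$, use the masked version with $s=M-2$, and suppose $N\ge\kappa sn$. Then every $\theta_i$ lies in $[0,2\beta]$, and $\beta\le1/2$. Let $Q=\mathrm{Bern}(\beta)^{\otimes n}$, and let $F(\theta)\in L^2(Q)$ be the density of $\mathrm{Bern}(\theta)^{\otimes n}$. For each label sequence $z$,
$$\mathbb E[(-1)^U\mathbf 1\{D_n=z\}]=(1-1/\kappa)\,Q(z)\,\Lambda(F)(z),\qquad\mathbb P(D_n=z)\ge Q(z)/\kappa.$$
Hence $G(n)\le\kappa\|\Lambda(F)\|_{L^2(Q)}^2$. For complex $\theta$ with $|\theta-\beta|\le2\beta$,
$$\|F(\theta)\|_{L^2(Q)}^2=\Big(1+\frac{|\theta-\beta|^2}{\beta(1-\beta)}\Big)^n\le e^{8n\beta}=e^{4s}.$$
Cauchy's estimate on circles of radius $\beta$ gives $\|F^{(s)}\|/s!\le e^{2s}\beta^{-s}$ on $[0,2\beta]$. By (9),
$$G(n)\le\kappa\,(2e^2\kappa sn/N)^{2s}.$$
This is at most $\delta$ once $N\ge15\kappa^{3/2}sn\,\delta^{-1/(2s)}$, and $2s=\gamma_M$. ∎

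**Remark 1 (Short windows).** The condition $n\ge M-1$ cannot be weakened. If $n\le M-2$, use the plain version with $s=n+1$. The context law is a polynomial in $\theta$ of degree $n<s$, so $G(n)=0$ exactly. The drop nevertheless occurs by $N=\kappa(n+1)^2$.

Young (2026) makes reducibility relative to an acquisition class, and the exponent carries over to that setting. Let $\mathcal U$ be any set of mechanisms, such as probe locations. Each use of $u\in\mathcal U$ returns an observation that is independent of the past and of $Y_\star$ given $J$. Suppose its law $P_j^u$ depends on $J$ only through a type $j\in\{1,\dots,M\}$. Plans may choose mechanisms adaptively and at random.

**Corollary 1 (Adaptive acquisition).** Let $n\ge M-1$ and $\delta<\varepsilon$. If no plan of budget at most $n$ lowers the epistemic term by more than $\delta$, then any plan that lowers it by $\varepsilon$ has budget at least $c\,M^{-5}n\,\delta^{-1/\gamma_M}$. The constant $c$ depends only on $\varepsilon$.

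The proof is in Appendix B. Theorem 2(iii) shows that the exponent is attained with a single mechanism.

## 6 A Certification Test

An *audit* does not know the prior or the component laws. It receives $m$ independent tasks $(D_n,Y_\star)$. It may also query a predictor $q_t(D_t)$ without limit, at all lengths $t\le n$. The predictor's expected log loss at each length exceeds that of $\pi_t$ by at most $1/m$. This is a quantitative form of the consistent-training assumption in Young (2026).

An audit *certifies budget $N$* if, for every problem with $M$ types and every such predictor,

- it accepts with probability at least $2/3$ when $\mathrm{EU}$ is constant, and
- it rejects with probability at least $2/3$ when $\mathrm{EU}(0)-\mathrm{EU}(N)\ge\varepsilon$.

**Theorem 3 (Optimal certificate).** Let $\varepsilon\in(0,\log2)$ and $N\ge n\ge M-1$. There are $c,C>0$, depending only on $\varepsilon$, with the following properties.

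(i) The audit that accepts when
$$\sum_{i=1}^m\big(q_n(D_n^{(i)})-q_0\big)^2\le6$$
certifies every $N\le c\,n\,m^{1/\gamma_M}$. For $m\ge m_0(M,\varepsilon)$, it certifies every $N\le c\,Mn\,m^{1/\gamma_M}$.

(ii) No audit certifies any $N\ge C\,Mn\,m^{1/\gamma_M}$.

*Proof.* (i) Take $n_0=0$ and let $\mu=\mathbb E(q_n-q_0)^2$. Pinsker's inequality gives $\mathbb E(q_t-\pi_t)^2\le1/(2m)$, so
$$\big|\sqrt\mu-\sqrt{W(n)}\big|\le\sqrt{2/m}.$$
If $\mathrm{EU}$ is constant, then $W(n)=0$ and $m\mu\le2$. Markov's inequality bounds the probability of rejection by $1/3$.

Suppose instead that $G(N)\ge\varepsilon$, with $N$ in the stated range and $c$ small enough. Parts (i) and (ii) of Theorem 2 force $W(n)>32/m$, so $m\mu\ge18$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the probability of acceptance is at most $e^6(1-\mu/2)^m\le e^{-3}$.

(ii) Take the problem of Theorem 2(iii) with $\delta=1/(8m)$. Form a second problem with the same context law, whose target is a fresh fair bit appended to the latent. It has the same types and $\mathrm{EU}\equiv\log2$. One probe at $x_\star$ removes all of its uncertainty, and no amount of training data removes any.

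The constant predictor $1/2$ is exact for the second problem. On the first, its excess loss is $I(Y_\star;D_t)\le\delta$ for $t\le n$. Supply this predictor in both cases. The relative entropy between the two laws of the $m$ tasks is $m\,I(Y_\star;D_n)\le1/8$. By Pinsker's inequality the acceptance probabilities differ by at most $1/4$, whereas certification requires a difference of $1/3$. ∎

The lower bound places no limit on computation, so it covers any network or ensemble trained on the $m$ tasks. The test in (i) also applies to a plateau that starts at $n_0>0$, by comparing $q_{n_0+n}$ with $q_{n_0}$.

## 7 Discussion

Black-box evidence of irreducibility exists, in the form of a budget within which more of the same data will not help. With two types, $m$ short tasks vouch for a context about $m$ times longer. The factor has order $m^{1/2}$ with three types, $m^{1/4}$ with four and $m^{1/6}$ with five. The certificate reads the movement of a single predictor across context lengths, so it is unaffected by the collapse of ensemble disagreement.

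The same rates limit any strengthening of Young's test to this black-box setting. For a rich prior the certified budget grows very slowly in $m$. Without a bound on $M$, even an exact plateau of length $n$ can end after $O(n^2)$ samples.

The results have limits. The bound on $M$ and the accuracy of the predictor are assumed, and the audit does not verify them. A certificate does not say whether the remaining uncertainty is aleatoric or removable by another mechanism, since both can produce the same tasks. The Gaussian-process example of Young (2026) is not covered, because its observations are dependent given the component. Finally, the threshold $\delta_0$ comes from compactness and is not explicit. Above it, our bounds on the horizon differ by a factor of order $M$.

## References

- Z.-H. Bi, J.-T. Qiu and X.-D. Yu (2025). Virtual cloning of quantum states. arXiv:2507.17279.
- S. Depeweg, J. M. Hernández-Lobato, F. Doshi-Velez and S. Udluft (2018). Decomposition of uncertainty in Bayesian deep learning for efficient and risk-sensitive learning. *ICML*.
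- R. A. DeVore and G. G. Lorentz (1993). *Constructive Approximation*. Springer.
- I. J. Good and G. H. Toulmin (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.
- P. Heinrich and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46.
- A. Kendall and Y. Gal (2017). What uncertainties do we need in Bayesian deep learning for computer vision? *NeurIPS*.
- A. Orlitsky, A. T. Suresh and Y. Wu (2016). Optimal prediction of the number of unseen species. *PNAS* 113.
- Y. Rabani, L. J. Schulman and C. Swamy (2014). Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*. arXiv:1212.1527.
- T. J. Rivlin (1990). *Chebyshev Polynomials*, 2nd edition. Wiley.
- R. Špalek (2008). A dual polynomial for OR. arXiv:0803.4516.
- P. Turán (1984). *On a New Method of Analysis and Its Applications*. Wiley.
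- R. A. Vandermeulen and C. D. Scott (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics* 47. arXiv:1607.00071.
- Y. Wei and X. Nguyen (2022). Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. *Annals of Statistics* 50. arXiv:2004.05542.
- Y. Wu and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47. arXiv:1504.01227.
- A. Xu and M. Raginsky (2022). Minimum excess risk in Bayesian learning. *IEEE Transactions on Information Theory* 68.
- R. Young (2026). Epistemic uncertainty is not the reducible kind. arXiv:2606.12646.

## Appendix A. Proof of Theorem 2(ii) (the factor $M$)

We show that a problem near the horizon must resemble the masked construction, with $M-1$ types close together on a line and one type far away. We then bound the problem on the line using two classical results.

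- **Jackson–Favard** (DeVore and Lorentz, 1993). A $2\pi$-periodic function with Lipschitz constant $\ell$ is uniformly within $\pi\ell/(2(d+1))$ of a trigonometric polynomial of degree at most $d$. The polynomial can be taken even if the function is even.
- **V. A. Markov** (Rivlin, 1990). A polynomial $p$ of degree at most $d$ satisfies $\max_{[0,1]}|p^{(r)}|/r!\le\frac{4^rd^{2r}}{(2r)!}\max_{[0,1]}|p|$.

*Reduction.* For $M\le3$, part (i) suffices. Fix $M\ge4$, and put $r=M-2$ and $\eta=\varepsilon^2/8$. Consider any sequence of problems satisfying the hypotheses, with $\delta\to0$.

Let $\tilde\tau$ and $\tilde W$ be the values of $\tau(N)$ and $W(n)$ conditional on $D_{n_0}$. By (1), $\mathbb E[\tilde\tau-\eta\tilde W/\delta]\ge\eta$. Since $\tilde\tau\le1$, some realization has $\tilde\tau\ge\eta$ and $\tilde W\le\delta/\eta$. Pass to that posterior, and adopt the blocks and notation of Lemma 1. With $\zeta=\sqrt{\delta/\eta}$, equation (2) gives
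$$\Big\|\sum_ja_jP_j^{\otimes T}\Big\|_1\ge\eta,\qquad\Big|\sum_ja_j\mathbb E_j\psi\Big|\le\zeta\|\psi\|_*\tag{10}$$
for every function $\psi$ of $r+1$ blocks. By part (i), $T\to\infty$. We claim that
$$\liminf\zeta T^r\ge\frac{\eta\,(2r)!}{64M^{3/2}}\Big(\frac{\eta^2}{8\pi^2}\Big)^r.\tag{11}$$

The right side is at least $(c_\eta r^2)^r$ for some $c_\eta>0$ depending only on $\eta$. On the other hand, $N<cMn\,\delta^{-1/(2r)}$ and $T\le3(M-1)N/n$ would give $\zeta T^r\le\eta^{-1/2}(9cr^2)^r$. So, for $c$ small in terms of $\eta$, (11) rules out every sequence of counterexamples with $\delta\to0$. This proves (ii).

To prove (11), we may assume $\zeta T^r\to K<\infty$. We pass to subsequences freely. In particular, each $a_j$ converges, and each $TRd_{ij}$ converges in $[0,\infty]$. Implicit constants may depend on $M$ and on the sequence. Products of test functions are always evaluated on distinct blocks.

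*One type is far and the others are close.* Splitting the integral over $A$ and its complement, (3) gives
$$\int(\sqrt{p_i}-\sqrt{p_j})^2d\sigma\le\|(P_i-P_j)\mathbf 1_A\|_1+\tfrac M2d_{ij}^2\le5M^{3/2}R\,d_{ij}.$$
Call $i$ and $j$ equivalent if $TRd_{ij}\to0$. Squared Hellinger distance is subadditive over products, so equivalent types satisfy $\|P_i^{\otimes T}-P_j^{\otimes T}\|_1\to0$. By (10), some class $\mathcal C$ has $\lim\sum_{j\in\mathcal C}a_j\ne0$. It is a proper subset, because $\sum_ja_j=0$. Renumber the types so that $1\in\mathcal C$ and $P_M$ is farthest from $P_1$.

For $i\notin\mathcal C$, let $g_i$ be the separator from $i$ to $1$. By (4), the mean of $\prod_{i\notin\mathcal C}g_i$ is zero outside $\mathcal C$ and tends to one on $\mathcal C$. Hence (10) gives
$$\prod_{i\notin\mathcal C}d_{1i}=O(T^{-r}).\tag{12}$$
Every factor is at most $R$ and is $\Omega(1/(TR))$. Thus $TR^2=\Omega(1)$ and $TR\to\infty$. Since $d_{1M}\ge R/2$, type $M$ lies outside $\mathcal C$.

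If (12) has $q\le r+1$ factors, it follows that $R\,(TR)^{1-q}=O(T^{-r})$, that is,
$$R^{1-r}(TR)^{r+1-q}=O(1).$$
As $R\le\sqrt2$ and $r\ge2$, this forces $q=r+1$ and $R=\Omega(1)$. Returning to (12),
$$\mathcal C=\{1\},\qquad d_{1M}=\Theta(1),\qquad d_{1j}=\Theta(1/T)\quad(2\le j\le r+1).$$
Testing (10) with $1-g_M$ shows that $a_M\to0$.

*The close types are collinear.* The vectors $x_j=T(P_j-P_1)$, for $j\le r+1$, are bounded in $\|\cdot\|_\sigma$. Embed their span isometrically in $\mathbb R^r$ and assume they converge. The limits are nonzero for $j\ge2$.

Suppose two of these nonzero limits, with indices $i\ne l$, are equal or linearly independent. Then some fixed vector has inner product one with both. It yields functions $f$, bounded in $L^2(\sigma)$, with $\int f\,dx_i\to1$ and $\int f\,dx_l\to1$. The function $g=1-T(f-\mathbb E_1f)$ has norm $O(T)$. Its mean is one at type $1$ and tends to zero at types $i$ and $l$.

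Replace $g_ig_l$ by $g$ in the product above. By (4), the remaining factors have bounded means at $i$ and $l$. The new product has mean one at type $1$, mean tending to zero at every other type, and norm $O(T^{r-1})$. Then (10) gives $a_1\to0$, a contradiction.

The $r+1$ limits are therefore distinct and collinear. Let $Q_0,Q_1$ be the laws of the two extreme types, and put $v=Q_1-Q_0$ and $Q_\theta=Q_0+\theta v$. Then $\|v\|_\sigma=\Theta(1/T)$, and there are fixed distinct $\theta_j\in[0,1]$ with
$$\|P_j-Q_{\theta_j}\|_1\le\sqrt M\,\|P_j-Q_{\theta_j}\|_\sigma=o(1/T).\tag{13}$$
From now on $a_j$ denotes the limiting coefficient, and sums run over $j\le r+1$.

*Moments.* For $q<r$, multiply $g_M$ by $q$ copies of the separator from $Q_0$ to $Q_1$. The product has norm $O(T^q)$. Its mean is zero at type $M$ and tends to $\theta_j^q$ at type $j$. By (10),
$$\sum_ja_j\theta_j^q=0\qquad(0\le q<r).\tag{14}$$

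For the next moment, let $f=\operatorname{sign}(dv/d\sigma)\mathbf 1_A$ and $L=\lim T\|v\mathbf 1_A\|_1<\infty$. Let $\psi$ be $g_M$ times $r$ copies of $f-\int f\,dQ_0$. Then $\mathbb E_M\psi=0$, and $T^r\mathbb E_j\psi\to(L\theta_j)^r$ by (13).

Bound one of the $r$ copies in norm by $2\sqrt{\sigma(A)}\le8M^{3/2}R$, and the others by $2$. Since $\|g_M\|_*\le4/R$, the factors of $R$ cancel, and (10) gives
$$L^r\Big|\sum_ja_j\theta_j^r\Big|\le16M^{3/2}\,2^rK.\tag{15}$$

*Approximation on the line.* Let $\varphi$, with $|\varphi|\le1$, attain the norm in (10). Put $F(\theta)=\int\varphi\,dQ_\theta^{\otimes T}$. On $A$ we use $|v|\le Q_\theta/(\theta(1-\theta))$, and off $A$ we use $Q_\theta\ge\sigma/(2M)$. Cauchy–Schwarz applied to the score gives
$$F'(\theta)^2\le T\int\Big(\frac{dv}{dQ_\theta}\Big)^2dQ_\theta\le\frac{T\|v\mathbf 1_A\|_1}{\theta(1-\theta)}+2MT\|v\|_\sigma^2\le\frac{L+o(1)}{\theta(1-\theta)}.$$
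So $t\mapsto F((1+\cos t)/2)$ has Lipschitz constant at most $\sqrt L+o(1)$. By Arzelà–Ascoli, pass to a uniform limit, still called $F$. By (10), (13) and $a_M\to0$, it satisfies $\sum_ja_jF(\theta_j)\ge\eta$.

The Jackson–Favard theorem gives a polynomial $p$ of degree at most $\lfloor\pi\sqrt L/\eta\rfloor$ within $\eta/2$ of $F$ on $[0,1]$. In particular $|p|\le2$ there. By (14), $\sum_ja_jp(\theta_j)$ equals $\sum_ja_j\theta_j^r$ times the divided difference of $p$ at the $r+1$ nodes. Markov's inequality for $p^{(r)}$ and (15) now give
$$\frac\eta2\le\Big|\sum_ja_j\theta_j^r\Big|\cdot\frac{2\cdot4^r}{(2r)!}\Big(\frac{\pi^2L}{\eta^2}\Big)^r\le\frac{32M^{3/2}K}{(2r)!}\Big(\frac{8\pi^2}{\eta^2}\Big)^r.$$
This is (11). ∎

## Appendix B. Proof of Corollary 1

*Grouping the types.* Suppose a plan of budget $N$ gains $\varepsilon$. Then $N>n$. Let $\Gamma_j$ be the law of its transcript under type $j$. The arguments for (1) and (2) give $\|\sum_ja_j\Gamma_j\|_1\ge\eta$, where now $\eta=\varepsilon^2/4$.

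Put $b=\eta^2/(32M^2N)$. Link types $i$ and $j$ if the Bhattacharyya coefficient of $P_i^u$ and $P_j^u$ is at least $1-b$ for every $u$. For a linked pair, induction on the number of probes bounds the coefficient of the transcripts below by $(1-b)^N$. Hence
$$\|\Gamma_i-\Gamma_j\|_1\le2\sqrt{2Nb}=\eta/(2M).$$
Transcript laws within one connected component thus differ by at most $\eta/2$. Writing $a(\mathcal C)=\sum_{j\in\mathcal C}a_j$, we get $\sum_{\mathcal C}|a(\mathcal C)|\ge\eta/2$, where the sum runs over components. In particular there are at least two components.

*A passive design.* For each unlinked pair, choose a mechanism whose coefficient for that pair is below $1-b$. Draw probes i.i.d. by picking an unlinked pair uniformly and using its mechanism. One draw has coefficient at most $1-b/M^2$ for every unlinked pair.

Take $N'=\lceil(M^2/b)\log(8M/\eta)\rceil\ge n$ draws. The maximum-likelihood type lies in the wrong component with probability at most $Me^{-N'b/M^2}\le\eta/8$. Let $\widehat{\mathcal C}$ be its component. Testing with $\operatorname{sign}a(\widehat{\mathcal C})$ in (2) shows that this design has $\tau(N')\ge\eta/2-\eta/4=\eta/4$.

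By hypothesis the design also has $W(n)\le\delta$. Theorem 1 gives $N'\ge c\,n\,\delta^{-1/\gamma_M}$, while $N'\le CM^5N$, with constants depending only on $\varepsilon$. ∎
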